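# Counting versus Maximising Hamming Distances in Planar X3SAT: Tight Width Bounds under the Primal Pathwidth SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** X3SAT asks for an assignment which makes exactly one literal true in each clause, where clauses have at most three literals. Hoi, Jain and Stephan count the pairs of solutions at each Hamming distance, trying four values for every variable in a cut, and ask whether the maximum distance alone can be found faster. We study this question in terms of the width $w$ of a given clause ordering, for which both problems can be solved in time $O^*(4^w)$. For planar formulas in which each variable occurs at most twice, we find the maximum in randomised time $O^*((2+\sqrt2)^w)$. Assuming the primal pathwidth SETH for randomised algorithms, this base is optimal, while counting needs base $4$ on the same formulas. Under the same hypothesis, the maximum needs base at least $2+10^{1/6}$ if planarity is dropped, and base $4$ if three occurrences are allowed. Unconditionally, methods which only add and multiply variable weights need $\Omega(4^w)$ operations, even on planar formulas with at most two occurrences per variable.

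## 1 Introduction

In the exact satisfiability problem (XSAT), a solution of a set of clauses is an assignment which makes exactly one literal of every clause true. X3SAT is the restriction to clauses with at most three literals. One measure of the diversity of the solutions is the largest Hamming distance between two of them. More information is given by the *HD-polynomial*, whose coefficient of $u^k$ is the number of ordered pairs of solutions at distance $k$. Below, $O^*$ suppresses factors polynomial in the input size.

For $n$ variables, Dahllöf [4] found the maximum distance for XSAT in time $O^*(1.8348^n)$. Fu, Zhou and Yin [9] obtained $O^*(1.6760^n)$ for X3SAT. Hoi, Jain and Stephan [13] reached $O^*(1.3298^n)$, and their algorithm computes the whole HD-polynomial. It branches until the formula is sparse, and then, in its Case 2, tries the four value pairs of every variable in a cut. Their paper ends by asking whether counting comes for free, or whether the maximum alone admits faster algorithms.

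Recent preprints refuting the Exponential Time Hypothesis affect how this question should be posed. After linearly dependent clauses are removed, Theorem 1 of Gaspers [10] gives the HD-polynomial in time $O^*(2^{\varepsilon n})$ for every $\varepsilon>0$. If this is correct, the base in terms of $n$ cannot separate the two problems. The cost per cut variable remains meaningful, and we use it as our measure.

The aim of this paper is to determine how far the factor four per cut variable can be lowered. Let $w$ be the width of a given ordering of the clauses, and call a formula *read-twice* if every variable occurs at most twice. The table gives the infimum of the bases $\lambda$ for which time $O^*(\lambda^w)$ is possible. Randomised algorithms are allowed, and the lower bounds assume the primal pathwidth SETH of Lampis [17] for such algorithms.

| Formulas | Maximum distance | HD-polynomial |
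|---|---|---|
| planar, read-twice | $2+\sqrt2\approx3.414$ | $4$ |
| read-twice | between $2+10^{1/6}\approx3.468$ and $4$ | $4$ |
| planar, at most three occurrences | $4$ | $4$ |
| all | $4$ | $4$ |

Thus counting is free on general formulas, but not on planar read-twice formulas. All the lower bounds hold for formulas which meet the conditions of Case 2 of [13]. Section 5 shows, without any hypothesis, that the method of [13] cannot go below base $4$ even in the first row.

The closest earlier work concerns matchings and cycles. Fomin, Golovach, Jaffke, Philip and Sagunov [7] studied diverse pairs of matchings, a problem which is polynomial on bipartite graphs and NP-hard in general. For Hamiltonian cycles and pathwidth, Cygan, Kratsch and Nederlof [3] obtained base $2+\sqrt2$ for the decision problem. Curticapean, Lindzey and Nederlof [1] showed that counting them needs base $6$ under SETH. Our pairs of solutions may differ on arbitrarily many cycles, each with its own parity condition. To check these conditions we use the Majorana-dimer states of Ware et al. [24] and Tarantino and Fidkowski [23]. Our reductions use block encoding as in [18], and interpolation and matrix inversion as in [1, 2].

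## 2 Basic Approach

Throughout, the variables of a clause are distinct and every variable occurs in some clause.

**Definition 1.** Let $\phi$ be an X3SAT formula with clauses $C_1,\dots,C_m$, given in this order.

(a) The *cut* $K_t$ is the set of variables occurring both in $C_1,\dots,C_t$ and in $C_{t+1},\dots,C_m$. The *width* is $w=\max_t|K_t|$.

(b) The formula is *planar* if its variable–clause incidence graph is planar.

(c) The formula is *reduced* if every clause has three variables, no variable occurs more than three times, no two clauses share two variables, and each clause shares a variable with at most three other clauses. These are the conditions of Case 2 of [13].

The *primal pathwidth SETH* (pw-SETH) [17] states that for no $\varepsilon>0$ can 3SAT be decided in time $O^*((2-\varepsilon)^p)$, given a path decomposition of width $p$ of the primal graph. We assume it for bounded-error randomised algorithms. Formulas may be much larger than $p$, and the recent subexponential algorithms are not known to refute this hypothesis; see [25].

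One can process the clauses in order, storing one polynomial for every pair of assignments to $K_t$. This computes the HD-polynomial in time $O^*(4^w)$ and gives every upper bound $4$ in the table.

Now let $\phi$ be read-twice. Its *clause graph* has the clauses as vertices and the variables occurring twice as edges. The remaining variables are called *loose*. Given two solutions, write $*$ for each variable on which they differ, and keep the common value elsewhere. Every clause then has either no star and exactly one true literal, or two stars and no true literal. Any map from the variables to $\{0,1,*\}$ with this property is a *pattern*.

The stars of a pattern form disjoint cycles, together with paths ending in loose variables. In a clause $C$ with starred variables $e,f$, exactly one of these two literals must be true. Put $\tau(e,C,f)=1$ if this forces $e=f$, and $\tau(e,C,f)=-1$ if it forces $e\ne f$. Any assignment meeting these conditions yields a second solution by flipping the starred variables. Hence

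$$\text{a pattern comes from two solutions}\iff\text{the product of }\tau\text{ on each starred cycle is }1.\tag{1}$$

**Example 2.** In the formula $(x,y,a),(y,z,b),(z,x,c)$, star $x,y,z$ and set $a=b=c=0$. This is a pattern, but it would require $x\ne y\ne z\ne x$. If the last clause is changed to $(z,\neg x,c)$, the pattern comes from two solutions at distance $3$.

The direct algorithm checks (1) by trying both values of each starred cut variable. We will use only about $2^{k/2}$ numbers for $k$ stars. The lower bounds show how much information a cut must nevertheless carry.

## 3 Algorithm for Planar Read-Twice Formulas

We first make the clause graph simple. For each variable $x$ occurring twice, replace it in its later clause by a new variable $x'$, and insert $(x,\neg x')$ just before that clause. This preserves planarity and width. The new variables are not counted in distances.

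### 3.1 Signs on Cycles

An edge at a clause $C$ is *old* if its other clause precedes $C$, and *new* otherwise. A *passage* $(e,C,f)$ enters $C$ by the edge $e$ and leaves by a different edge $f$. An assignment $s$ of signs $\pm1$ to passages is *proper* if

$$s(f,C,e)=\begin{cases}\phantom{-}s(e,C,f)&\text{if one of }e,f\text{ is old and the other new},\\-s(e,C,f)&\text{otherwise.}\end{cases}$$

The following is a variant of the sign rules of Kac and Ward [15] and Kasteleyn [16]. It is the only place where the algorithm needs planarity.

**Proposition 3.** *One can compute in polynomial time a proper assignment $\sigma$ whose product along every cycle of the clause graph is $-1$.*

*Proof.* Take a straight-line plane drawing with integer coordinates of size $O(m)$ [8]. For each edge $e$, fix an angle $\alpha_e$ for the direction from its earlier to its later clause. Its *heading* $H(e)$ is $\alpha_e$ when it is traversed in this direction and $\alpha_e+\pi$ otherwise. For a passage with turning angle $\theta\in(-\pi,\pi)$, the number

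$$N(e,C,f)=\frac{H(e)+\theta-H(f)}{2\pi}$$

is an integer, computable with $O(\log m)$ bits of precision. Put $\sigma=(-1)^N$.

Along a cycle the headings cancel, and the turning angles of a simple polygon sum to $\pm2\pi$. So the product of $\sigma$ is $-1$.

Reversing a passage negates $\theta$. It also adds $\pi$ to the heading of an edge previously traversed forwards, and subtracts $\pi$ from the heading of one traversed backwards. Hence $N(e,C,f)+N(f,C,e)$ is $0$ if one edge is old and the other new, and is $\pm1$ otherwise. ∎

As $\tau$ is symmetric, $s=\sigma\tau$ is proper as well. Condition (1) now says that the product of $s$ on each starred cycle is $-1$.

### 3.2 Vectors for Signed Matchings

Consider the matrices

$$X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&-i\\i&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

On $(\mathbb C^2)^{\otimes h}$ define, for $1\le j\le h$,

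$$\gamma_{2j-1}=Z^{\otimes(j-1)}\otimes X\otimes I^{\otimes(h-j)},\qquad\gamma_{2j}=Z^{\otimes(j-1)}\otimes Y\otimes I^{\otimes(h-j)}.$$

These Jordan–Wigner matrices square to the identity and anticommute pairwise.

A *signed matching* is a perfect matching of the positions $1,\dots,2h$, with signs $\epsilon(a,b)=-\epsilon(b,a)\in\{1,-1\}$ on matched pairs. As in [24], a vector $v\ne0$ *represents* it if

$$\gamma_bv=i\,\epsilon(a,b)\,\gamma_av\quad\text{for all matched }a,b.$$

Let $e_0,e_1$ be the standard basis of $\mathbb C^2$, and put $J(v_0\otimes e_0+v_1\otimes e_1)=v_0$.

**Proposition 4.** *Suppose $v$ represents a signed matching.*

(a) *For $a\ne b$, the vector $(\gamma_a-\gamma_b)v$ represents the matching with the positions $a,b$ exchanged.*

(b) *The vector $\gamma_av$ represents the matching with the sign of the pair containing $a$ reversed.*

(c) *The vector $v\otimes e_0$ represents the matching with an additional pair of sign $\epsilon(2h+1,2h+2)=1$.*

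(d) *Let $c=2h-1$ and $d=2h$. If $c,d$ are matched together, then $Jv=0$ when $\epsilon(c,d)=-1$, and otherwise $Jv$ represents the remaining pairs. If instead $\{a,c\}$ and $\{d,b\}$ are two different pairs, then $Jv$ represents the matching in which they are replaced by $\{a,b\}$, with sign $\epsilon(a,b)=\epsilon(a,c)\epsilon(d,b)$.*

*Proof.* For (a), let $U=\gamma_a-\gamma_b$. Then $U^2=2I$ and $U\gamma_j=-\gamma_{j'}U$ for every $j$, where $j'$ is the image of $j$ under the exchange. For (b), $\gamma_a$ commutes with itself and anticommutes with every other $\gamma_j$. Part (c) follows from $Ye_0=iXe_0$.

For (d), the definitions give

$$J\gamma_j=\gamma_jJ\ \ (j<c),\qquad J\gamma_c=iJ\gamma_d,\qquad\gamma_c\gamma_d=i\,I^{\otimes(h-1)}\otimes Z.$$

The first identity preserves the equations of all pairs avoiding $c,d$. If $c,d$ are matched together, the third identity shows that $v=v_0\otimes e_0$ when $\epsilon(c,d)=1$, and $v=v_1\otimes e_1$ otherwise. In the remaining case,

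$$\gamma_bJv=i\epsilon(d,b)J\gamma_dv=\epsilon(d,b)J\gamma_cv=i\,\epsilon(a,c)\epsilon(d,b)\,\gamma_aJv.$$

If $Jv$ were zero, $v$ would be an eigenvector of both $\gamma_c\gamma_d$ and $\gamma_a\gamma_c$. This is impossible, since these matrices are invertible and anticommute. ∎

### 3.3 Processing the Clauses

We close the starred paths into cycles as follows. Clauses with two starred loose variables are treated as having no starred edge. The clauses with exactly one starred loose variable are even in number. Pair them consecutively, in the order of the formula, and merge the two starred loose variables of each pair into a *virtual edge*. At each of these clauses the sign $s$ of the passage may be chosen freely, with properness determining the reverse passage.

A *run* is a pattern together with these free signs. It is *good* if the product of $s$ on each of its cycles is $-1$. Every cycle with a virtual edge can be given this product by a free choice. By (1), a pattern therefore comes from two solutions if and only if it has a good run.

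A run is specified by a *choice* $\omega$ at each clause $C$, consisting of the pattern on $C$ and the free sign, if there is one. There are at most nine choices per clause, and each gets its own weight $\xi_{C,\omega}$.

After $t$ clauses, the *open edges* are the starred variables of $K_t$, together with at most one unfinished virtual edge. The latter exists exactly when $K_t$ has an odd number of stars. We assign positions to the open edges in a fixed order.

**Algorithm.** For each $\mu:K_t\to\{0,1,*\}$ with $k$ stars, keep a vector $T_t[\mu]$ of $2^{\lceil k/2\rceil}$ polynomials in $u$. Start with $T_0[\emptyset]=1$. For each $\mu$ and each choice $\omega$ at $C=C_{t+1}$ which agrees with $\mu$, transform a copy of $T_t[\mu]$ as follows.

1. If $C$ has no starred edge, leave the vector unchanged.
2. If $C$ has an old starred edge $e$ and a new one $f$, give the position of $e$ to $f$. Apply the map of Proposition 4(b) there if $s(e,C,f)=-1$.
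3. If both starred edges are new, name them so that $s(e,C,f)=1$. Append $e,f$ by the map of Proposition 4(c).
4. If both are old, name them so that $s(e,C,f)=1$. Move $e,f$ to the last two positions, in this order, by Proposition 4(a), and apply $J$.

Restore the fixed order by Proposition 4(a). Multiply by $\xi_{C,\omega}u^\delta$, where $\delta$ is the number of starred original variables whose first occurrence is in $C$. Add the result to the entry of $T_{t+1}$ determined by $\mu$ and $\omega$.

**Proposition 5.** *We have*

$$T_m[\emptyset]=\sum_{\text{runs }R}a_R\,u^{\delta(R)}\prod_C\xi_{C,R(C)},$$

*where $\delta(R)$ counts the starred original variables, $R(C)$ is the choice at $C$, and $a_R\ne0$ exactly when $R$ is good.*

*Proof.* Every transformation is linear and depends only on $\mu$ and $\omega$. We may therefore follow a single run, omitting its weights.

The starred paths within the first $t$ clauses match up the open edges. Give a path from $a$ to $b$ the product $\epsilon(a,b)$ of the signs of its passages. Such a path has one more clause with two new edges than with two old edges. So properness gives $\epsilon(b,a)=-\epsilon(a,b)$.

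By induction and Proposition 4, the vector represents this signed matching until a cycle with product $1$ is closed, and is zero from then on. Indeed, step 2 extends a path, step 3 starts one, and step 4 either joins two paths or closes a cycle. In the last case the cycle has product $\epsilon(f,e)s(e,C,f)=-\epsilon(e,f)$, and the vector survives exactly when $\epsilon(e,f)=1$. ∎

### 3.4 Overall Complexity of the Algorithm

Different runs have different monomials in the weights. Thus the coefficient of $u^k$ is a nonzero polynomial of degree $m$ in the weights exactly when distance $k$ occurs. Choose the weights independently and uniformly from $\{1,\dots,2m\}$. By the Schwartz–Zippel lemma, each nonzero coefficient stays nonzero with probability at least $1/2$. Polynomially many repetitions detect all these coefficients with high probability.

A table holds at most

$$\sum_k\binom wk2^{w-k}2^{(k+1)/2}=\sqrt2\,(2+\sqrt2)^w$$

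polynomials. Each transformation is a product of $O(w+1)$ matrices with at most two nonzero entries per row, all of them Gaussian integers of modulus at most $2$. All numbers therefore have polynomial length, and we obtain the following.

**Theorem 6.** *Given a planar read-twice X3SAT formula with a clause ordering of width $w$, a bounded-error randomised algorithm finds all distances between solutions, and hence the maximum, in time and space $O^*((2+\sqrt2)^w)$.*

## 4 Lower Bounds

### 4.1 Networks

We describe pairs of solutions by *networks*. These are graphs of bounded degree whose edges, called *wires*, carry states in $\{00,01,10,11\}$. The two coordinates are the values in the two solutions, and states are added coordinatewise modulo $2$. A wire is *on* if its state is $01$ or $10$.

Each node imposes one of the following constraints on each coordinate separately:

- an X3SAT clause;
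- a *parity* constraint, saying that the incident wires sum to zero;
- no constraint, at a *loose end* of degree one;
- a *fork* on three wires, saying that $y_2\le y_1$ and $y_3\le y_1$.

If all three wires of a fork are on, the constraint says that their states are equal.

There are three kinds of wire. A *free* wire may have any state. A *bit* wire must have state $00$ or $11$, read as $0$ or $1$. A *signal* wire must be on or have state $00$, which we call *off*. Signal wires may be *marked*.

An assignment of states meeting all these conditions is *valid*. Its sign is $-1$ to the number of marked wires which are on, and the *value* of the network is the sum of these signs. A *gadget* is a network with terminal wires, so its value is a function of their states. The width of an ordering of the nodes is the largest number of wires crossing a cut.

**Proposition 7.** *A network with an ordering of width $w$ can be turned in polynomial time into a reduced formula of width $w+O(1)$, which is planar if the network is. The maximum distance of the formula determines whether a valid assignment exists. If there are no forks, the formula is read-twice and its HD-polynomial determines the value of the network.*

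*Proof.* The wires become variables in four steps, each preserving planarity.

*Step 1: restricted wires.* Cut each bit or signal wire into $x,x'$, and introduce new wires $a,b$.

- For a bit wire, add the parity nodes $x+a+b=0$ and $x'+a+b=0$, and call $a,b$ *heavy*.
- For a signal wire, add the clauses $(x,a,b)$ and $(x',a,b)$, and call $x,a,b$ *heavy*. Any mark passes to $x'$.

In both cases $x=x'$, and at most two of the heavy wires are on. Each permitted state of $x$ has exactly two extensions with two heavy wires on, and a forbidden state has none. Let $R$ be the number of wires treated in this step.

*Step 2: nodes.* Split larger parity nodes into paths of parity nodes of degree three. Express $x+y+z=0$ by Fisher's triangle [6],

$$(\neg x,a,b),\quad(y,b,c),\quad(z,c,a).$$

Parity nodes of degree one and two become $(\neg x)$ and $(x,\neg y)$. In all these cases the new variables are uniquely determined. Express a fork by

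$$(t,\neg y_1,s_1),\quad(\neg t,y_2,s_2),\quad(\neg t,y_3,s_3),$$

with new variables $t,s_1,s_2,s_3$. These clauses say that $y_2,y_3\le t\le y_1$.

*Step 3: weights.* Let $N$ be the current number of variables and $L=2N+1$. Replace each variable, except those introduced for forks, by a chain of equal variables joined by clauses $(x_j,\neg x_{j+1})$. The chain has $L^2$ variables if the original is heavy, $L$ if it is marked, and $2$ otherwise. No two clauses now share two variables.

Every distance has the form $d_0+Ld_1+L^2d_2$ with $d_0,d_1<L$, where $d_1$ and $d_2\le2R$ count the marked and heavy wires which are on. A valid assignment exists exactly when the maximum distance is at least $2RL^2$. Without forks, summing $(-1)^{d_1}$ over the pairs with $d_2=2R$ gives $2^R$ times the value of the network.

*Step 4: short clauses.* Fill each missing place in a clause with $\neg t$, for a new variable $t$. Force $t=1$ by five positive clauses, whose clause graph is $K_4$ with one edge subdivided and with $t$ in the subdividing clause. Summing these five clauses modulo $2$ gives $t=1$. They then have two solutions, at distance $4$. Each such addition multiplies the HD-polynomial by the known factor $2+2u^4$. The formula is now reduced.

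For each node in turn, list its clauses and then those of its wires to later nodes. List every chain consecutively, and every addition from Step 4 directly after its clause. A cut then contains one variable for each wire in a cut of the network, and $O(1)$ further variables. ∎

### 4.2 Logic and Encoders

Consider a clause $(z,z',\neg y)$ with signal wires $z,z'$ and a bit wire $y$. Either $y=0$ and both signals are off, or $y=1$ and they are on with opposite states. Two such clauses in series pass a signal unchanged and report whether it is on. We call this a *probe*. The report can leave on either side, the unused report having a loose end.

**Proposition 8.** *For every $g:\{0,1\}^r\to\mathbb Z$ there is a planar gadget without forks whose value is $\kappa g$, for some constant $\kappa>0$. Its terminals are $r$ bit wires on the outer face, in any prescribed order. If $g\ge0$, no wire is marked.*

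*Proof.* On bit wires, unit clauses give constants, the clause $(x,y)$ gives negation, and parity nodes give XOR.

To copy a bit, take two signal lines with loose ends. Put four probes on the first and one on the second, and force one report of the first to be the negation of the report of the second. Exactly one line is on, and it has two possible states. So the three remaining reports are equal, with multiplicity two for either value. Marking one wire of the first line gives the value $1$ a negative sign.

With copying available, the clauses $(\neg x,z,a),(\neg y,z,b),(a,b,c)$ express $z=x\wedge y$, with $a,b,c$ uniquely determined. Bit wires can be crossed using copies and three XOR gates [20]. Hence every Boolean circuit has a planar simulation with constant multiplicity.

On input $y$, let the circuit read a further integer $j\ge0$ from bit wires with loose ends, and require $j<|g(y)|$. If $g$ takes negative values, feed the truth value of $g(y)<0$ into a marked copy gadget. ∎

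A bit can also cross a signal wire $z$. Split $z$ at a parity node into two signal wires $a,b$, and reunite them at a second parity node. Probes on $z,a,b$ give reports satisfying $y_a=y_z+y_b$. Use $y_a$ on one side and $y_z+y_b$ on the other. Each state of $z$ and each value of the bit have exactly one extension, except that there are two when $z$ is off and the bit is $1$.

**Definition 9.** A *description* $D$ of length $\ell$ consists of $c_1,\dots,c_\ell\in\{00,11\}$ and disjoint nonempty subsets of $\{1,\dots,\ell\}$, called *groups*. Its set $S(D)$ consists of the state vectors $x$ obtained as follows. Choose $\rho_B\in\{01,10\}$ independently for each group $B$. Put $x_j=c_j+\rho_B$ for $j\in B$, and $x_j=c_j$ outside the groups.

We use three types of description.

- **Type A:** groups have size one or two, and those of size two span disjoint intervals.
- **Type B:** all groups have size two.
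- **Type C:** there is exactly one group.

**Proposition 10.** *For each type and each $\ell$ there is an unmarked gadget, the encoder, with bit inputs and free outputs $x_1,\dots,x_\ell$, with the following property. For every description $D$ of that type, some input makes its value equal to $\kappa_D$ times the indicator of $S(D)$, where $\kappa_D>0$. The encoders of Types A and B have no forks. Those of Types A and C are planar, with inputs and outputs on opposite sides.*

*Proof.* In the constructions below, the $c_j$ are bit inputs, and all wires other than $c_j$ and $x_j$ are signal wires. Wires mentioned at only one node, apart from inputs and outputs, have a loose end. Every signal wire gets a probe whose report is a further input. The input thus prescribes which signal wires are on.

*Type A.* Use the parity nodes $x_j=c_j+d_j+e_j$ and $z_{j-1}+z_j+d_j=0$. For a group $\{j\}$, switch on $e_j$. For a group $\{j,k\}$ with $j<k$, switch on $d_j,z_j,\dots,z_{k-1},d_k$; the parity nodes force these wires to have the same state. All other signal wires are off.

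*Type B.* Use a wire $d_{jk}=d_{kj}$ for each pair of positions, and parity nodes $x_j=c_j+\sum_{k\ne j}d_{jk}$. Switch on exactly the wires of the groups.

*Type C.* Use parity nodes $x_j=c_j+d_j$ and $f_j=d_j+e_j$, and forks on $z_{j-1},z_j,f_j$. Switch on all $z_j$ and $f_j$, which makes their states equal. For $j$ in the group, switch $d_j$ on and $e_j$ off. For other $j$, do the opposite.

In each case, every $x\in S(D)$ has exactly one extension and other vectors have none. For Types A and C the construction is a tree. Draw it with the outputs on the right, and route all inputs to the left, crossing only bit and signal wires. The crossing gadgets contribute a positive factor which depends only on the input. ∎

### 4.3 The Reduction

**Proposition 11.** *Let $D_1,\dots,D_q$ and $D'_1,\dots,D'_q$ be descriptions of one type and of length $\ell$. Put $M_{jk}=|S(D_j)\cap S(D'_k)|$. Suppose that $\lambda>1$, $q\ge4$ and $q>2\lambda^\ell$. Consider reduced formulas which are planar and read-twice for Type A, read-twice for Type B, or planar for Type C. Under pw-SETH, the following hold on these formulas.*

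(a) *If $M$ is diagonal with positive diagonal, the maximum distance cannot be found in time $O^*(\lambda^w)$.*

(b) *If $M$ is invertible and the type is A, the HD-polynomial cannot be computed in time $O^*(\lambda^w)$.*

*Proof.* Put $r=\lfloor\log_2q\rfloor\ge2$, so that $2^r>\lambda^\ell$. Pass to a submatrix of order $2^r$ which is still positive diagonal, respectively invertible. Index its rows and columns by $r$-bit strings.

We build a *link* with $r$ bit wires at each end. At the left end, a gadget from Proposition 8 translates an index $j$ into the encoder input for $D_j$. The $\ell$ outputs of this encoder are joined to those of a mirrored encoder. A second translation gadget connects the input for $D'_k$ to the index $k$. The value of the link is the integer matrix

$$M'_{jk}=\kappa_jM_{jk}\kappa'_k,\qquad\kappa_j,\kappa'_k>0.$$

In case (a), this matrix is diagonal with positive diagonal, and no wire is marked. In case (b), append a gadget from Proposition 8 for the integer matrix $\det(M')\operatorname{adj}(M')$. The value becomes a positive multiple of the identity. In both cases the link has constant size and transmits $r$ bits, although its two halves are joined by only $\ell$ wires.

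Now take a 3SAT instance with a path decomposition of width $p$. Scanning the bags gives a nondeterministic program of polynomial length on $p+1$ one-bit registers. Each instruction overwrites a register with an arbitrary bit, exchanges two adjacent registers, or tests a clause on at most three consecutive registers. Some computation passes all tests exactly when the instance is satisfiable.

Divide the registers into $\lceil(p+1)/r\rceil$ blocks of size $r$, padding the last block, and draw the blocks as parallel tracks. An instruction is a relation between the old and new contents of at most two adjacent tracks. Implement its indicator by Proposition 8. Start and end each track with a gadget accepting all contents, and join consecutive gadgets on each track by a link. This network is planar if the encoders are.

The value of the network is a sum of positive numbers, one for each accepting computation. It is therefore positive exactly when the instance is satisfiable. In case (a) there are no marks, so this is also equivalent to the existence of a valid assignment.

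Take the gadgets in time order. For each, list the second halves of its incoming links, the gadget itself, and the first halves of its outgoing links. The width is at most $\ell\lceil(p+1)/r\rceil+O(1)$. By Proposition 7, an algorithm as in (a) or (b) would decide the instance in time $O^*((\lambda^{\ell/r})^p)$. As $\lambda^{\ell/r}<2$, this contradicts pw-SETH. ∎

### 4.4 The Four Cases

It remains to choose the descriptions. We take $D'_j=D_j$ except in Case 4.

**Case 1: the maximum for planar read-twice formulas.** Choose a set $T$ of positions of even size, and pair its elements consecutively. Set $c_j=00$ at the first position of each pair, and choose the other $c_j$ freely. These descriptions have Type A.

A vector $x\in S(D)$ determines $D$. Indeed, $T$ is the set of wires which are on, $c_j=x_j$ outside $T$, and $c_k=x_j+x_k$ for a pair $j<k$. Thus $M$ is positive diagonal, and

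$$q=\sum_{k\text{ even}}\binom\ell k2^{\ell-k}2^{k/2}\ge\tfrac12(2+\sqrt2)^\ell.$$

**Case 2: counting for planar read-twice formulas.** Choose any set $T$ of positions and a subset $T'\subseteq T$ of even size. Pair the elements of $T'$ consecutively, and make the other elements of $T$ singleton groups. Set $c_j=00$ on $T$, and choose $c_j$ freely elsewhere. These descriptions have Type A, and

$$q\ge\sum_k\binom\ell k2^{\ell-k}2^{k-1}=\tfrac12\,4^\ell.$$

Different choices of $(T,c)$ give disjoint sets. For fixed $(T,c)$ and $j\in T$, write $\chi_j=1$ or $-1$ according as $x_j=01$ or $10$. The indicator of $S(D)$ is then

$$\prod_{\text{pairs }\{j,k\}}\frac{1+\chi_j\chi_k}{2}.$$

Its unique monomial of highest degree is $\prod_{j\in T'}\chi_j$. These monomials are distinct, so the indicators are linearly independent over $\mathbb R$. Their Gram matrix $M$ is therefore invertible.

**Case 3: the maximum for planar formulas with three occurrences.** Take all descriptions of Type C whose group contains position $1$ and which have $c_1=00$. A vector $x\in S(D)$ determines the group and the state $\rho_B=x_1$, and hence all of $c$. So $M$ is positive diagonal and $q=4^{\ell-1}$.

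**Case 4: the maximum for read-twice formulas.** We start with six positions, all of which are on. Write $jk$ for a group with $c_j=c_k=00$, and $\overline{jk}$ for one with $c_j=00$ and $c_k=11$. These require $x_j=x_k$ and $x_j\ne x_k$, respectively. Consider the following descriptions of Type B. The last column gives the first coordinates of a vector in $S(E_j)\cap S(F_j)$.

| $j$ | $E_j$ | $F_j$ | Common vector |
|---|---|---|---|
| 1 | $12,\ 34,\ 56$ | $12,\ 34,\ 56$ | 000000 |
| 2 | $16,\ 23,\ 45$ | $\overline{12},\ \overline{34},\ 56$ | 011000 |
| 3 | $\overline{14},\ \overline{25},\ 36$ | $\overline{12},\ 36,\ \overline{45}$ | 010100 |
| 4 | $14,\ 23,\ 56$ | $\overline{16},\ 25,\ \overline{34}$ | 011011 |
| 5 | $14,\ \overline{23},\ \overline{56}$ | $14,\ \overline{23},\ \overline{56}$ | 001001 |

For $j<k$, some pair occurs in both $E_j$ and $F_k$, barred in exactly one of them. Their sets are therefore disjoint.

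Every entry has an even number of bars, so in each of its vectors the first coordinates have even sum. Obtain rows $6,\dots,10$ by adding $11$ to $c_1$ in rows $1,\dots,5$. Their vectors have odd sum. Thus for all $j,k\le10$, the set $S(E_j)\cap S(F_k)$ is nonempty if $j=k$ and empty if $j<k$.

For length $\ell$, choose a set $T$ of size divisible by six and split it into consecutive sextets. Choose $c_j$ freely outside $T$, and give each sextet an index in $\{1,\dots,10\}$. Form $D$ from the corresponding $E_j$, and $D'$ from the corresponding $F_j$. Filtering the binomial expansion with sixth roots of unity shows that the number of choices is

$$\sum_{6\mid k}\binom\ell k2^{\ell-k}10^{k/6}=\bigl(\tfrac16+o(1)\bigr)(2+10^{1/6})^\ell.$$

Keep only the choices with the most frequent sum of indices. For $\ell\ge3$, this loses a factor of at most $2\ell$.

Suppose the first description of one remaining choice meets the second description of another. Then the two choices have the same $T$ and the same constants outside $T$. In every sextet, the first index is at least the second. Since their sums agree, the choices coincide. So $M$ is positive diagonal.

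In each case, if $\lambda$ is below the growth rate of $q$, then $q>2\lambda^\ell$ for a sufficiently large constant $\ell$. Proposition 11 now gives the following.

**Theorem 12.** *Assume pw-SETH for bounded-error randomised algorithms, and let $\varepsilon>0$ be small. Given a reduced X3SAT formula with a clause ordering of width $w$, no such algorithm computes*

1. *the maximum distance of planar read-twice formulas in time $O^*((2+\sqrt2-\varepsilon)^w)$;*
2. *the HD-polynomial of planar read-twice formulas in time $O^*((4-\varepsilon)^w)$;*
3. *the maximum distance of planar formulas in time $O^*((4-\varepsilon)^w)$;*
4. *the maximum distance of read-twice formulas in time $O^*((2+10^{1/6}-\varepsilon)^w)$.*

## 5 Comparing with Known Methods

The algorithm of [13] keeps weights $p_{x,a,b}$ for each variable $x$ and $a,b\in\{0,1\}$. It only adds and multiplies these weights, and its case distinctions do not depend on them. Its execution on a satisfiable formula $\phi$ therefore gives a circuit of binary $+$ and $\times$ gates, whose expansion consists of the monomials

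$$\prod_xp_{x,\beta_1(x),\beta_2(x)},\qquad\beta_1,\beta_2\text{ solutions of }\phi.$$

Call any circuit with exactly these monomials, with arbitrary positive coefficients, a *pair circuit* for $\phi$. Reading its gates as maximum and addition yields the maximum distance. The model thus covers variants of [13] with other branching, linking and splitting rules of this kind, with or without caching, including variants which only maximise.

The following bound uses the exchange argument for monotone circuits of Jerrum and Snir [14]. De Colnet and Mengel [5] proved related bounds for parity formulas.

**Theorem 13.** *For every $h\ge3$ there is a reduced planar read-twice formula of width $h+O(1)$ whose pair circuits all have at least $4^{h-1}$ gates.*

*Proof.* Put a parity node at each vertex of the $h\times h$ grid, use free wires, order the nodes row by row, and apply Proposition 7. Represent each grid edge by one variable of its chain, and let $E$ be the set of these variables. The solutions project onto the binary cycle space $\mathcal Z$ of the grid. For $A\subseteq E$, let $\mathcal Z_A$ be the subspace supported in $A$, and put

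$$\eta(A)=\dim\mathcal Z-\dim\mathcal Z_A-\dim\mathcal Z_{E\setminus A}.$$

The grid has branchwidth $h$ [22]. A bridgeless graph with a cycle of length at least two has the same branchwidth as its cycle matroid [12, 19]. Hence every binary tree with leaf set $E$ has a subtree whose leaf set $A$ satisfies $\eta(A)\ge h-1$.

For each element of $\mathcal Z^2$, fix a pair of solutions above it and a derivation of that pair's monomial. A derivation takes one input of each addition and both inputs of each multiplication. It induces a binary tree on $E$, so it contains a gate whose set $A$ of underlying grid edges has $\eta(A)\ge h-1$. Assign the element to that gate.

If two derivations contain the same gate, their parts below it can be exchanged, and the results are again monomials of solution pairs. The two parts therefore involve the same variables. Moreover, the difference of the two projected pairs, restricted to $A$, lies in $\mathcal Z_A^2$, and its remainder lies in $\mathcal Z_{E\setminus A}^2$.

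Thus the elements assigned to one gate lie in one coset of $(\mathcal Z_A\oplus\mathcal Z_{E\setminus A})^2$. This subspace has index $4^{\eta(A)}\ge4^{h-1}$ in $\mathcal Z^2$, so at least $4^{h-1}$ gates are needed. ∎

**Remark 14.** Theorem 6 escapes this bound through the cancellations in Proposition 4. Its proof uses the limit of three literals only to bound the number of choices at a clause, and this number is polynomial for any clause length. It therefore also finds the largest symmetric difference of two perfect matchings in a planar graph, given a layout of cutwidth $w$, in randomised time $O^*((2+\sqrt2)^w)$.

**Remark 15.** For Independent Set and Dominating Set, restricting to planar graphs preserves the known cutwidth lower bounds [11]. Theorems 6 and 12(4) show that, under pw-SETH, planarity strictly lowers the base for the maximum distance of read-twice formulas. It does not lower the base for counting.

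## 6 Conclusion and Future Work

Under pw-SETH, four values per cut variable are optimal for the HD-polynomial, even on planar read-twice formulas. They are also optimal for the maximum distance once three occurrences are allowed. On planar read-twice formulas the maximum has the smaller optimal base $2+\sqrt2$. This answers the question of Hoi, Jain and Stephan in terms of width. We claim no optimal base in terms of the number of variables.

One entry of the table remains open: for read-twice formulas without planarity, the base for the maximum is only placed between $2+10^{1/6}$ and $4$. Larger triangular systems than the one in Case 4 could raise the lower bound. It is also open whether Theorem 6 can be derandomised.

## References

1. R. Curticapean, N. Lindzey and J. Nederlof. A tight lower bound for counting Hamiltonian cycles via matrix rank. SODA 2018.
2. R. Curticapean and D. Marx. Tight conditional lower bounds for counting perfect matchings on graphs of bounded treewidth, cliquewidth, and genus. SODA 2016.
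3. M. Cygan, S. Kratsch and J. Nederlof. Fast Hamiltonicity checking via bases of perfect matchings. *J. ACM* 65, 2018.
4. V. Dahllöf. Algorithms for Max Hamming exact satisfiability. ISAAC 2005.
5. A. de Colnet and S. Mengel. Characterizing Tseitin-formulas with short regular resolution refutations. SAT 2021.
6. M. E. Fisher. On the dimer solution of planar Ising models. *J. Math. Phys.* 7, 1966.
7. F. V. Fomin, P. A. Golovach, L. Jaffke, G. Philip and D. Sagunov. Diverse pairs of matchings. arXiv:2009.04567.
8. H. de Fraysseix, J. Pach and R. Pollack. How to draw a planar graph on a grid. *Combinatorica* 10, 1990.
9. L. Fu, J. Zhou and M. Yin. Worst case upper bound for the maximum Hamming distance X3SAT problem. 2012.
10. S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699.
11. B. van Geffen, B. Jansen, A. de Kroon and R. Morel. Lower bounds for dynamic programming on planar graphs of bounded cutwidth. IPEC 2018.
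12. I. V. Hicks and N. B. McMurray. The branchwidth of graphs and their cycle matroids. *J. Combin. Theory B* 97, 2007.
13. G. Hoi, S. Jain and F. Stephan. A fast exponential time algorithm for Max Hamming Distance X3SAT. FSTTCS 2019; arXiv:1910.01293.
14. M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.
15. M. Kac and J. C. Ward. A combinatorial solution of the two-dimensional Ising model. *Phys. Rev.* 88, 1952.
16. P. W. Kasteleyn. Graph theory and crystal physics. In *Graph Theory and Theoretical Physics*, 1967.
17. M. Lampis. The primal pathwidth SETH. SODA 2025; arXiv:2403.07239.
18. D. Lokshtanov, D. Marx and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Trans. Algorithms* 14, 2018.
19. F. Mazoit and S. Thomassé. Branchwidth of graphic matroids. In *Surveys in Combinatorics*, 2007.
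20. W. F. McColl. Planar crossovers. *IEEE Trans. Computers* C-30, 1981.
21. J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27, 1980.
22. N. Robertson and P. D. Seymour. Graph minors X: Obstructions to tree-decomposition. *J. Combin. Theory B* 52, 1991.
23. N. Tarantino and L. Fidkowski. Discrete spin structures and commuting projector models for two-dimensional fermionic symmetry-protected topological phases. *Phys. Rev. B* 94, 2016.
24. B. Ware, J. H. Son, M. Cheng, R. V. Mishmash, J. Alicea and B. Bauer. Ising anyons in frustration-free Majorana-dimer models. arXiv:1605.06125.
25. J. Wu and K. Xu. A phase transition from subexponential to near-exhaustive time in SAT. arXiv:2612.38461.
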